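\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\Pf}{Pf}
\newcommand{\CC}{\mathbb C}
\newcommand{\BB}{\mathbb B}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Generic interpolation by skew-symmetric matrix polynomials with bounded rank: the role of the parity of the grade}
\author{Claude}
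\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $m\times m$ complex skew-symmetric matrix polynomials of grade $d\ge1$ and normal rank at most $2r$, where $2\le 2r<m$, and their values at $N$ given nodes. For even $d$, we show that $N$ generic skew-symmetric matrices of rank $2r$ are the values of such a polynomial if and only if $md\ge (N-1)(2m-2r-1)$, as a count of parameters predicts. When this inequality fails, a generic polynomial of this class is determined, within the class, by its $N$ values. The same holds for odd $d$, except precisely when $d\ge3$, $N=(d+3)/2$, and $4(m-2r-1)>(3r+1)(d-1)$. In these cases generic data cannot be interpolated, and yet the polynomials that share their $N$ values with a generic one form an affine space of dimension $r(r+1)(d-1)/4$.
\end{abstract}

\section{Introduction}

Sets of matrix polynomials with fixed grade and bounded rank have been described through their generic eigenstructures \cite{DmDo17} and their generic factorizations \cite{DDV25}. The description is especially simple in the skew-symmetric case. Let $X_d$ be the set of $m\times m$ complex skew-symmetric matrix polynomials of grade $d$ (degree at most $d$) and normal rank at most $2r$, where $2\le 2r\le m-1$. This set has only one generic eigenstructure. That was proved by Dmytryshyn and Dopico \cite{DmDo18} for odd $d$, and by De Ter\'an, Dmytryshyn, and Dopico \cite{DDD} for even $d$. The formulas for the eigenstructure and for the codimension are the same for both parities, and in \cite[Sect.~6]{DDD} the earlier restriction to odd grade is attributed to the use of linearizations. The codimension formula amounts to
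\begin{equation}\label{dimX}
\dim X_d=\Delta+rmd,\qquad \Delta:=r(2m-2r-1),
\end{equation}
where $\Delta$ is the dimension of the set of skew-symmetric matrices of rank $2r$.

In this paper we ask how the parameters in \eqref{dimX} are distributed among the values of the polynomial, and whether the parity of $d$ is irrelevant for this too. Fix $N$ nodes.
\begin{itemize}
\item Can $N$ generic skew-symmetric matrices of rank $2r$ be interpolated at these nodes by a polynomial in $X_d$?
\item Is a generic polynomial in $X_d$ determined, within $X_d$, by its $N$ values?
\end{itemize}
Lagrange interpolation does not settle the first question, because it does not preserve the bound on the rank. The number of parameters minus the number of conditions is
\begin{equation}\label{eta}
\dim X_d-N\Delta=r\eta,\qquad \eta:=md-(N-1)(2m-2r-1).
\end{equation}
So one expects existence if $\eta\ge0$ and uniqueness if $\eta<0$. Our main result is that this expectation is always right for even grade, and that for odd grade it fails exactly in the following cases.

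\begin{definition}\label{def}
The quadruple $(m,r,d,N)$ is \emph{defective} if
\[
d\ge 3\ \text{is odd},\qquad N=\frac{d+3}{2},\qquad 4(m-2r-1)>(3r+1)(d-1).
\]
\end{definition}

Table \ref{tab1} summarizes the answer. It holds for every choice of nodes, including repeated ones (Hermite data), and it also holds if the $N$ leading coefficients are given instead of $N$ values. For instance, if $d\ge2$ and $2m>(2r+1)(d+1)$, then the least number of leading coefficients that determine a generic polynomial in $X_d$ is $\lceil d/2\rceil+2$. In the non-defective cases with $\eta=0$ we prove that generic data have a finite, nonzero number of interpolants, but we do not compute this number in general.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
 & \begin{tabular}{c}Generic data can\\ be interpolated\end{tabular}
 & \begin{tabular}{c}Polynomials in $X_d$ with the\\ same data as a generic $P$\end{tabular}\\ \hline
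Not defective, $\eta\ge0$ & yes & a set of dimension $r\eta$\\ \hline
Not defective, $\eta<0$ & no & only $P$\\ \hline
Defective ($d$ is odd) & no & \begin{tabular}{c}an affine space of\\ dimension $r(r+1)(d-1)/4$\end{tabular}\\ \hline
\end{tabular}
\caption{Interpolation at $N$ nodes by polynomials in $X_d$, with $\eta$ as in \eqref{eta}.}
\label{tab1}
\end{table}

To our knowledge, these questions have not been considered before. The closest results concern curves through general points, which are governed by the restriction of a tangent bundle to the curve. This bundle was studied for projective spaces in \cite{Ramella,Larson}, for Grassmannians in \cite{Mandal} (see also \cite[Sect.~1.3]{CLV}), and for certain blow-ups of projective spaces in \cite{CelaLian}. The results on Grassmannians apply to the column spaces of our data, but not to the matrices themselves. The bundle that we need is an extension of the restricted tangent bundle of a Grassmannian, and its splitting type depends on the extension. We compute this splitting type by bounding the cohomology in terms of the rank of a generic solution $Z$ of $B^TZ+Z^TB=0$. The idea of using the rank of a generic solution comes from Schofield's work on quivers \cite{Schofield}; see also \cite{Belkale}. To prove uniqueness we compare tangent spaces at two solutions, as is customary for secant varieties \cite{ChCi}. Our starting point is the generic factorization of Dmytryshyn, Dopico, and Hellberg \cite{DDH}.

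The paper is organized as follows. Section \ref{sec.const} fixes the notation and treats the equation $B^TZ+Z^TB=0$ for constant matrices. Section \ref{sec.aux} recalls the generic factorization and contains the main auxiliary result, Theorem \ref{h0}. In Section \ref{sec.main} we prove the main result, Theorem \ref{mainth}. In Section \ref{sec.comp} we use it to compute the least grade needed for interpolation and a number of nodes that suffices for uniqueness. Section \ref{sec.concl} contains the conclusions and some open problems.

\section{Skew-symmetric matrices}\label{sec.const}

We work over $\CC$. A property holds for a \emph{generic} point of an irreducible variety if it holds on a nonempty Zariski open subset. The rank of a matrix polynomial is its rank over $\CC(\lambda)$.

\subsection{Preliminaries}

For subspaces $E_1,E_2\subseteq\CC^m$, we denote by $E_1\wedge E_2$ the span of the matrices $uv^T-vu^T$ with $u\in E_1$ and $v\in E_2$. Let $1\le k<m$ and $t:=m-k$. Given $B\in\CC^{m\times k}$ of rank $k$, with column space $E$, we set
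\[
T:=E\wedge\CC^m=\{BC^T-CB^T:\ C\in\CC^{m\times k}\}.
\]
We have $BC^T-CB^T=0$ if and only if $C=BS$ with $S$ symmetric. Hence $\dim T=kt+\binom k2$, and the formula
\begin{equation}\label{pairing}
\langle Z,\,BC^T-CB^T\rangle:=\tr(Z^TC)
\end{equation}
identifies the dual space $T^*$ with the space of solutions $Z\in\CC^{m\times k}$ of
\begin{equation}\label{BZ}
B^TZ+Z^TB=0.
\end{equation}

\subsection{Orbits of solutions of $B^TZ+Z^TB=0$}

Consider the pairs $(B,Z)$ that satisfy \eqref{BZ} and $\rank B=k$. The group $GL_m(\CC)\times GL_k(\CC)$ acts on them by the transformations
\[
(B,Z)\mapsto (GBH,\ G^{-T}ZH).
\]
The pairing \eqref{pairing} is preserved if the elements of $T$ are transformed by $Y\mapsto GYG^T$. To each pair we attach the subspaces
\begin{equation}\label{flag}
A:=B(\ker Z),\quad A_1:=B(\ker Z^TB),\quad F:=\ker Z^T,\quad K:=A_1\wedge A_1+A\wedge F.
\end{equation}
By \eqref{BZ}, $A\subseteq A_1=E\cap F$, and so $K\subseteq T$. We write $\dim A=p$ and $\dim A_1=p+c$. Then $\rank Z=k-p$ and $\dim F=t+p$, so that $0\le c\le t$.

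\begin{lemma}\label{orbits}
With the notation above:
\begin{itemize}
\item[\rm(a)] The pairs with given values of $\rank Z$ and $\rank Z^TB$ form a single orbit.
\item[\rm(b)] The matrices $\dot Z$ such that $(0,\dot Z)$ is tangent to this orbit at $(B,Z)$ form the annihilator of $K$ in $T^*$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume that $B=\left[\begin{smallmatrix}I_k\\0\end{smallmatrix}\right]$. Then $Z=\left[\begin{smallmatrix}Z_1\\Z_2\end{smallmatrix}\right]$ with $Z_1$ skew-symmetric. The transformations that fix $B$ act by
\[
Z_1\mapsto H^TZ_1H,\qquad Z_2\mapsto (LZ_1+L'Z_2)H,
\]
with $H,L'$ invertible and $L$ arbitrary. First we bring $Z_1$ to the form $0_{p+c}\oplus J_g$, where $J_g$ is a fixed invertible skew-symmetric matrix of size $g=k-p-c$. Then we use $L$ to clear the last $g$ columns of $Z_2$. The other columns have rank $c$, so we can reach
\[
Z_1=0_p\oplus0_c\oplus J_g,\qquad
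Z_2=\begin{bmatrix}0_{(t-c)\times p}&0&0\\0&I_c&0_{c\times g}\end{bmatrix}.
\]
This proves (a).

The matrices in (b) come from the Lie algebra of the stabilizer of $B$. Thus they are given by
\[
\dot Z_1=H^TZ_1+Z_1H,\qquad \dot Z_2=LZ_1+L'Z_2+Z_2H,
\]
with $H,L,L'$ arbitrary. Here $\dot Z_1$ involves only the third block row of $H$, and $Z_2H$ only the second one. Therefore $\dot Z_1$ is any skew-symmetric matrix whose leading $(p+c)\times(p+c)$ block is zero and, independently, $\dot Z_2$ is any matrix whose leading $(t-c)\times p$ block is zero. On the other hand, $A$ is spanned by $e_1,\dots,e_p$, $A_1$ by $e_1,\dots,e_{p+c}$, and $F$ by $A_1$ and $e_{k+1},\dots,e_{k+t-c}$. Since $\langle\dot Z,e_je_i^T-e_ie_j^T\rangle=\dot Z_{ij}$ for $j\le k$, these two blocks vanish exactly when $\dot Z$ annihilates $K$.
\end{proof}

\section{Auxiliary results on matrix polynomials}\label{sec.aux}

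\subsection{Vector bundles on the projective line}

We keep track of degrees by means of vector bundles on $\mathbb P^1$; see \cite{Hartshorne} for the standard results used below. The global sections of $\cO(n)$ are the scalar polynomials of grade $n$, which are zero if $n<0$. Every vector bundle $\cG$ is a direct sum of bundles $\cO(n_i)$, and $\deg\cG=\sum n_i$. We write $h^i=\dim H^i$ and $\chi=h^0-h^1$. Then
\[
\chi(\cG(n))=\deg\cG+(n+1)\rank\cG,\qquad h^i(\cG(n))=h^{1-i}(\cG^*(-n-2)).
\]
We also use the following facts.
\begin{itemize}
\item[(F1)] The kernel of a map of bundles is a subbundle. The image lies in a unique subbundle of the same rank, its \emph{saturation}. Two subbundles with the same fibres at almost all (i.e., all but finitely many) points are equal, and a section that lies in a subbundle at almost all points is a section of it.
\item[(F2)] If $\cG_1\to\cG_2$ is surjective at almost all points and $h^1(\cG_1)=0$, then $h^1(\cG_2)=0$.
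\item[(F3)] If $n_1\ge n_2\ge\cdots$, a subbundle of rank $p$ of $\bigoplus\cO(n_i)$ has degree at most $n_1+\dots+n_p$.
\end{itemize}

\subsection{The bundle associated with a generic minimal basis}

In this subsection $m>k\ge s\ge1$ and $a\ge0$ are arbitrary integers, and $t=m-k$. Set
\[
\cE:=\cO(-a)^s\oplus\cO(-a-1)^{k-s},\qquad \cB:=\mathcal Hom(\cE,\cO^m),\qquad \BB:=H^0(\cB).
\]
Thus $\BB$ is the space of $m\times k$ matrix polynomials whose first $s$ columns have grade $a$ and whose other columns have grade $a+1$. We call $B\in\BB$ \emph{minimal} if it has rank $k$ at every point of $\mathbb P^1$; this means that its columns are a minimal basis with these degrees. A generic $B$ is minimal, because the $m\times k$ matrices of rank less than $k$ have codimension $t+1\ge2$.

A minimal $B$ identifies $\cE$ with a subbundle of $\cO^m$, and we define $\cT:=\cE\wedge\cO^m$. The space $H^0(\cT(n))$ consists of the skew-symmetric matrix polynomials of grade $n$ that can be written as $BC^T-CB^T$ with $C$ rational. There is an exact sequence
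\begin{equation}\label{seq}
0\to S^2\cE\to\cE\otimes\cO^m\to\cT\to0,
\end{equation}
so $\deg\cT=(t-1)\deg\cE$. By \eqref{pairing}, $H^0(\cT^*(-n-2))$ is the space of solutions $Z\in H^0(\cB(-n-2))$ of \eqref{BZ}. For $0\le p\le k$ we put
\[
\delta(p):=pa+\max\{0,p-s\},\qquad
f_n(p):=\Bigl(pt+\binom p2\Bigr)(n+1)-(t-1)\delta(p).
\]
Note that $f_n(0)=0$ and $f_n(k)=\chi(\cT(n))$. The next lemma is the key step of the paper.

\begin{lemma}\label{key}
Let $0\le n\le a-1$. There is an integer $p$, with $0\le p\le k$, such that, for generic $B\in\BB$, the space $H^0(\cT^*(-n-2))$ contains a matrix polynomial of rank $k-p$ and
\[
h^0(\cT(n))\le f_n(p).
\]
\end{lemma}

\begin{proof}
Let $\BB^\circ$ be the dense open set of minimal $B$ for which $h^0(\cT^*(-n-2))$ is as small as possible. The set
\[
\mathcal I:=\{(B,Z):\ B\in\BB^\circ,\ Z\in H^0(\cT^*(-n-2))\}
\]
is a vector bundle over $\BB^\circ$. So it is smooth and irreducible, of dimension $\dim\BB+h^1(\cT(n))$. The ranks of $Z$ and $Z^TB$ attain their maximum values on $\mathcal I$, say $k-p$ and $k-p-c$, on a dense open subset. This subset projects onto a dense open subset of $\BB$. We fix $(B,Z)$ in it.

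\smallskip\noindent\emph{Step 1: a bound for $\dim\mathcal I$.} Let $\cS$ be the saturation of the image of
\[
\begin{aligned}
\mathcal End(\cO^m)\oplus\mathcal End(\cE)&\to\cB\oplus\cB(-n-2),\\
(G,H)&\mapsto(GB+BH,\ -G^TZ+ZH).
\end{aligned}
\]
The summands of the source have degrees $-1$, $0$, or $1$. Hence $h^1(\cS)=0$ by (F2).

For almost all $x\in\CC$, the matrices $Z(x)$ and $Z(x)^TB(x)$ have ranks $k-p$ and $k-p-c$, and the fibre of $\cS$ at $x$ is the tangent space to the orbit of $(B(x),Z(x))$. Take such an $x$. In a neighbourhood of $(B,Z)$ in $\mathcal I$, these two ranks at $x$ cannot decrease, by semicontinuity, and cannot increase, by maximality. By Lemma \ref{orbits}(a), evaluation at $x$ maps this neighbourhood into a single orbit. So every tangent vector $(\dot B,\dot Z)$ to $\mathcal I$ at $(B,Z)$ takes at $x$ a value in the fibre of $\cS$. By (F1), it is a section of $\cS$. Therefore
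\begin{equation}\label{step1}
\dim\BB+h^1(\cT(n))\le h^0(\cS)=\chi(\cS).
\end{equation}

\smallskip\noindent\emph{Step 2: the value of $\chi(\cS)$.} Applied to the maps of bundles $B$ and $Z$, the formulas \eqref{flag} define subbundles $\cA\subseteq\cA_1\subseteq\cF$ of $\cO^m$, of ranks $p$, $p+c$, and $t+p$, with $\cA_1\subseteq\cE$. They also define a subbundle $\cK\subseteq\cT$. At almost all $x$, the fibres are the subspaces attached to $(B(x),Z(x))$.

The projection $\cS\to\cB$ is surjective, because $G\mapsto GB$ is surjective at every point. By Lemma \ref{orbits}(b) and (F1), its kernel is $(\cT/\cK)^*(-n-2)$. Since $\chi(\cB)=\dim\BB$, we get
\[
\chi(\cS)=\dim\BB-\chi(\cT(n))+\chi(\cK(n)).
\]
Together with \eqref{step1}, this gives $h^0(\cT(n))\le\chi(\cK(n))$.

\smallskip\noindent\emph{Step 3: a bound for $\chi(\cK(n))$.} The exact sequence
\[
0\to\textstyle\bigwedge^2\cA_1\to\cK\to\cA\otimes(\cF/\cA_1)\to0
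\]
shows that $\rank\cK=pt+\binom p2+\binom c2$ and
\[
\deg\cK=(t-c)\deg\cA+(c-1)\deg\cA_1+p\deg\cF.
\]
By (F3) we have $\deg\cF\le0$, $\deg\cA\le-\delta(p)$, and $\deg\cA_1\le-\delta(p+c)\le-\delta(p)-ca$. If $1\le c\le t$, it follows that
\[
\deg\cK\le-(t-1)\delta(p)-c(c-1)a.
\]
The same inequality holds if $c=0$, because then $\cA_1=\cA$. Hence
\[
\chi(\cK(n))\le f_n(p)+\binom c2(n+1-2a)\le f_n(p).\qedhere
\]
\end{proof}

Theorem \ref{h0} gives all the numbers $h^0(\cT(n))$, and so it determines the splitting type of $\cT$.

\begin{theorem}\label{h0}
Let $m>k\ge s\ge1$ and $a\ge0$, and let $B\in\BB$ be generic. Then:
\begin{itemize}
\item[\rm(a)] $h^0(\cT(n))=\max\{0,\chi(\cT(n))\}$ for every integer $n\ne a-1$.
\item[\rm(b)] $h^0(\cT(a-1))=\max\bigl\{a\binom{s+1}2,\ \chi(\cT(a-1))\bigr\}$. If $s=k$, the two numbers in the maximum are equal.
\item[\rm(c)] If $0\le n\le a-2$ and $\chi(\cT(n))<0$, then $H^0(\cT^*(-n-2))$ contains a matrix polynomial of rank $k$.
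\item[\rm(d)] If $n=a-1\ge0$ and $\chi(\cT(n))<a\binom{s+1}2$, then $H^0(\cT^*(-n-2))$ contains a matrix polynomial of rank $k-s$.
\end{itemize}
\end{theorem}

\begin{proof}
If $n<0$, then $h^0(\cT(n))=0$, since $\cT$ is a subbundle of a trivial bundle. If $n\ge a$, then $h^1(\cT(n))=0$, by \eqref{seq} and (F2). This proves the formulas for these $n$. Put $\nu:=n+1$ and $f:=f_n$. A direct computation gives
\begin{align}
f(s)&=s\Bigl(\frac{s+1}2\,\nu-(t-1)(a-\nu)\Bigr),\label{fs}\\
f(k)-f(s)&=(k-s)\Bigl(\frac{k+s+1}2\,\nu-(t-1)(a+1-\nu)\Bigr).\label{fk}
\end{align}
For $\nu=a$ we get $f(s)=a\binom{s+1}2$, which proves the last claim in (b).

From now on $1\le\nu\le a$, and $p$ is the integer in Lemma \ref{key}. The function $f$ is convex on $[0,s]$ and on $[s,k]$. Therefore
\begin{equation}\label{three}
h^0(\cT(n))\le f(p)\le\max\{0,f(s),f(k)\}.
\end{equation}

Suppose that $\nu\le a-1$. We claim that $f(s)\ge0$ implies $f(k)\ge f(s)$. This is trivial if $s=k$. If $s<k$ and $f(s)\ge0$, then \eqref{fs} gives
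\[
(t-1)(a+1-\nu)\le2(t-1)(a-\nu)\le(s+1)\nu\le\frac{k+s+1}2\,\nu,
\]
and the claim follows from \eqref{fk}. So \eqref{three} becomes $h^0(\cT(n))\le\max\{0,f(k)\}$. The opposite inequality always holds, which proves (a). If $f(k)<0$, the claim gives $f(s)<0$, and so $f$ is negative on $[1,k]$. Since $f(p)\ge h^0(\cT(n))\ge0$, we get $p=0$. This proves (c).

Suppose now that $\nu=a$. Let $\cE_0\cong\cO(-a)^s$ be the subbundle spanned by the first $s$ columns of $B$, and let $\cT_0:=\cE_0\wedge\cO^m\subseteq\cT$. The bundle $\cE_0\otimes\cO^m(a-1)$ is a sum of copies of $\cO(-1)$, so it has no cohomology. Hence the sequence \eqref{seq} for $\cE_0$ gives
\begin{equation}\label{T0}
h^0(\cT_0(a-1))=h^1\bigl((S^2\cE_0)(a-1)\bigr)=a\binom{s+1}2=f(s).
\end{equation}
Thus $h^0(\cT(a-1))\ge\max\{f(s),f(k)\}$, and (b) follows from \eqref{three}. Finally, if $f(k)<f(s)$, then $s$ is the only point of $[0,k]$ where $f\ge f(s)$, by convexity and because $f(0)=0<f(s)$. So $p=s$, which proves (d).
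\end{proof}

\subsection{Generic factorization and tangent space}

In the rest of the paper $d\ge1$ and $2\le2r\le m-1$, and we take
\[
k=2r,\qquad a=\lfloor d/2\rfloor,\qquad
s=\begin{cases}2r&\text{if $d$ is even,}\\ r&\text{if $d$ is odd,}\end{cases}
\qquad J=\begin{bmatrix}0&I_r\\-I_r&0\end{bmatrix}.
\]
Then $\BB$ consists of the matrices $B=[\,U\ \ V\,]$, where $U$ and $V$ are $m\times r$ matrix polynomials of grades $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$, respectively. We recall the following result, whose proof is based on \cite{DmDo18,DDD}.

\begin{theorem}{\rm\cite[Thm.~3.1]{DDH}}\label{fact}
The set $X_d$ is the closure of the set of matrix polynomials $BJB^T=UV^T-VU^T$ with $B=[\,U\ \ V\,]\in\BB$.
\end{theorem}

In particular, $X_d$ is an irreducible variety.

\begin{lemma}\label{tangent}
For generic $B\in\BB$, the polynomial $P=BJB^T$ is a smooth point of $X_d$, with tangent space $H^0(\cT(d))$.
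\end{lemma}

\begin{proof}
By Theorem \ref{fact} and generic smoothness, $P$ is a smooth point and the tangent space is the image of the differential
\[
\dot B\mapsto\dot BJB^T+BJ\dot B^T=BC^T-CB^T,\qquad C:=-\dot BJ.
\]
When $\dot B$ runs through $\BB$, the matrix $C$ runs through $H^0(\cE\otimes\cO^m(d))$. The summands of $(S^2\cE)(d)$ have degree at least $-1$. So, by \eqref{seq}, this space is mapped onto $H^0(\cT(d))$.
\end{proof}

We now have $\rank\cT=\Delta$ and $\deg\cT=-(m-2r-1)rd$. Hence Lemma \ref{tangent} recovers \eqref{dimX}, and
\begin{equation}\label{chi}
\chi(\cT(d-N))=r\eta.
\end{equation}

\section{Interpolation by skew-symmetric matrix polynomials with bounded rank and fixed grade}\label{sec.main}

We describe the nodes by a monic scalar polynomial $\ell$ of degree $N\ge1$, which may have multiple roots. Let $R:=\CC[\lambda]/(\ell)$. The \emph{data} of a matrix polynomial $P$ are $\rho(P):=P\bmod\ell\in R^{m\times m}$. The set of \emph{data of rank $2r$} is
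\[
Y_\ell:=\{G(J\oplus0_{m-2r})G^T:\ G\in GL_m(R)\}.
\]
If the roots of $\ell$ are simple, $Y_\ell$ is just the set of $N$-tuples of skew-symmetric matrices of rank $2r$. In all cases it is an orbit of a connected group, so it is irreducible. Its tangent space at $J\oplus0$ consists of the skew-symmetric matrices over $R$ whose trailing block of size $m-2r$ is zero. Hence $\dim Y_\ell=N\Delta$. A minimal $B$ can be completed, modulo $\ell$, to an element of $GL_m(R)$, and so $\rho(BJB^T)\in Y_\ell$. By Theorem \ref{fact}, $\rho(X_d)\subseteq\overline{Y_\ell}$.

We say that \emph{generic data can be interpolated} in $X_d$ if $\rho(X_d)$ contains a dense open subset of $Y_\ell$. This is equivalent to $\dim\overline{\rho(X_d)}=N\Delta$. Otherwise, generic data have no interpolant in $X_d$. For $P\in X_d$ we write
\[
\Sigma(P):=\{P'\in X_d:\ P'\equiv P\bmod\ell\}.
\]
The reversal $P\mapsto\lambda^dP(1/\lambda)$ preserves $X_d$. So the results for $\ell=\lambda^N$ also cover the case in which the $N$ leading coefficients are given.

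The following lemma is the tool for comparing two polynomials with the same data. In it, $\cT'$ is the bundle associated with $B'$.

\begin{lemma}\label{moment}
Let $B,B'\in\BB$ be minimal and let $n=d-N$. Assume that
\[
\rho(BJB^T)=\rho(B'JB'^T)\qquad\text{and}\qquad\rho\bigl(H^0(\cT(d))\bigr)=\rho\bigl(H^0(\cT'(d))\bigr).
\]
Then, for every $Z\in H^0(\cT^*(-n-2))$, there is $Z'\in H^0(\cT'^*(-n-2))$ such that $BJZ^T=B'JZ'^T$.
\end{lemma}

\begin{proof}
Let $P=BJB^T$. For $G\in R^{m\times m}$ we have $GP+PG^T=BC^T-CB^T$ over $R$, with $C=-GBJ$. Since $B$ has a left inverse over $R$, the reduction of $\cT$ modulo $\ell$ is
\[
T_R:=\{GP+PG^T:\ G\in R^{m\times m}\}\subseteq R^{m\times m}.
\]
This module depends only on $\rho(P)$, so it is also the reduction of $\cT'$.

For $u\in R$, let $\res u$ be the coefficient of $\lambda^{N-1}$ in the representative of $u$ of grade $N-1$. The bilinear form $\res(uv)$ on $R$ is nondegenerate. For $j\ge0$, the orthogonal complement of the classes of grade $j$ consists of the classes of grade $N-2-j$. Now $\cT(d)\cong\bigoplus\cO(j_i)$, where $j_i\ge0$ by \eqref{seq}, and $\cT^*(-n-2)\cong\bigoplus\cO(N-2-j_i)$ in the dual basis. Working summand by summand, we obtain the following criterion: an $R$-linear map $\varphi:T_R\to R$ is the reduction of an element of $H^0(\cT^*(-n-2))$ if and only if $\res\circ\,\varphi$ vanishes on $\rho(H^0(\cT(d)))$. The same criterion holds for $\cT'$.

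By the second assumption, the two criteria coincide. So, given $Z$, there is $Z'\in H^0(\cT'^*(-n-2))$ that induces the same map $T_R\to R$. Evaluating this map at $GP+PG^T$ by means of \eqref{pairing}, we get
\[
\tr(GBJZ^T)=\tr(GB'JZ'^T)\quad\text{in $R$, for all }G\in R^{m\times m}.
\]
Thus $BJZ^T\equiv B'JZ'^T\bmod\ell$. Both sides have grade $d-n-2=N-2$, so they are equal.
\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{mainth}
Let $m,r,d,N$ be integers with $d\ge1$, $N\ge1$, and $2\le2r\le m-1$, and let $\eta=md-(N-1)(2m-2r-1)$. Let $\ell$ be any monic polynomial of degree $N$, and let $P\in X_d$ be generic.
\begin{itemize}
\item[\rm(a)] If $(m,r,d,N)$ is not defective and $\eta\ge0$, then generic data can be interpolated in $X_d$, and all irreducible components of $\Sigma(P)$ have dimension $r\eta$.
\item[\rm(b)] If $(m,r,d,N)$ is not defective and $\eta<0$, then generic data cannot be interpolated in $X_d$, and $\Sigma(P)=\{P\}$.
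\item[\rm(c)] If $(m,r,d,N)$ is defective, then generic data cannot be interpolated in $X_d$, and $\Sigma(P)$ is an affine space of dimension $r(r+1)(d-1)/4$. This dimension is larger than $\max\{0,r\eta\}$.
\end{itemize}
In particular, only {\rm(a)} and {\rm(b)} occur when $d$ is even.
\end{theorem}

\begin{proof}
Let $n:=d-N$ and $Y:=\overline{\rho(X_d)}$. By Theorem \ref{fact} and generic smoothness, there is a dense open set $X^\circ\subseteq X_d$ with the following properties. Every $P\in X^\circ$ can be written as $BJB^T$, where $B$ is minimal and satisfies the conclusions of Theorem \ref{h0} and Lemma \ref{tangent}. Moreover, $\rho(P)$ is a smooth point of $Y$, with tangent space $\rho(H^0(\cT(d)))$.

\smallskip\noindent\emph{Dimensions.} By (F1), the kernel of $\rho$ on $H^0(\cT(d))$ is $\ell\,H^0(\cT(n))$. Let $h:=h^0(\cT(n))$. Then $\dim Y=\dim X_d-h=N\Delta+r\eta-h$. So generic data can be interpolated if and only if $h=r\eta$.

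By Theorem \ref{h0} and \eqref{chi}, we have $h=\max\{0,r\eta\}$ unless $d=2a+1$, $a\ge1$, $n=a-1$, and $a\binom{r+1}2>r\eta$. In that case $h=a\binom{r+1}2=r(r+1)(d-1)/4$. For $d=2a+1$, the condition $n=a-1$ means that $N=(d+3)/2$, and then
\[
a\binom{r+1}2-r\eta=r\Bigl(m-2r-1-\frac{(3r+1)(d-1)}4\Bigr).
\]
So the exceptional quadruples are exactly the defective ones. This proves all the claims on generic data.

Let $P\in X^\circ$ be generic. By the theorem on the dimension of fibres, all components of $\Sigma(P)$ have dimension $h$, which completes the proof of (a). The same theorem, applied to the components of $X_d\setminus X^\circ$, shows that $\Sigma(P)\setminus X^\circ$ is empty or has dimension less than $h$. Thus $\Sigma(P)\cap X^\circ$ is dense in $\Sigma(P)$.

In the rest of the proof we take $P'=B'JB'^T\in\Sigma(P)\cap X^\circ$. Both $\rho(H^0(\cT(d)))$ and $\rho(H^0(\cT'(d)))$ are the tangent space to $Y$ at $\rho(P)$. Hence Lemma \ref{moment} applies to $B$ and $B'$.

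\smallskip\noindent\emph{Part} (b). If $n<0$, then $\deg\ell>d$ and there is nothing to prove. Let $n\ge0$. Since $\chi(\cT(n))<0$, we have $h^1(\cT(n))\neq0$, and so $n\le a-1$. Since $h=0$, Theorem \ref{h0}(b) excludes $n=a-1$. By Theorem \ref{h0}(c), there is $Z\in H^0(\cT^*(-n-2))$ of rank $2r$. Then $BJZ^T=B'JZ'^T$ shows that $B$ and $B'$ have the same column space over $\CC(\lambda)$. Hence $\cT'=\cT$, and both $P$ and $P'$ belong to $H^0(\cT(d))$. It follows that $P'-P\in\ell\,H^0(\cT(n))=\{0\}$. By density, $\Sigma(P)=\{P\}$.

\smallskip\noindent\emph{Part} (c). Here $n=a-1$. The first $r$ columns of $Z$ and $Z'$ have grade $-1$, so $Z=[\,0\ \ Z_0\,]$ and $Z'=[\,0\ \ Z_0'\,]$. By Theorem \ref{h0}(d), we can choose $Z_0$ of rank $r$. With $B=[\,U\ \ V\,]$ and $B'=[\,U'\ \ V'\,]$, Lemma \ref{moment} gives $UZ_0^T=U'Z_0'^T$. So $U$ and $U'$ span the same subbundle $\cE_0$. Hence both $P$ and $P'$ belong to $H^0(\cT_0(d))$, where $\cT_0=\cE_0\wedge\cO^m$, and so $P'-P\in\ell\,H^0(\cT_0(a-1))$. Conversely, every element of $H^0(\cT_0(d))$ has the form $UC^T-CU^T$ with $C$ rational, and so it has rank at most $2r$. By density, we conclude that
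\[
\Sigma(P)=P+\ell\,H^0(\cT_0(a-1)).
\]
By \eqref{T0}, this is an affine space of dimension $a\binom{r+1}2$.
\end{proof}

The family in part (c) can be written down directly when the nodes $x_1,\dots,x_{a+2}$ are distinct. Choose any symmetric $r\times r$ matrices $S_1,\dots,S_{a+2}$, and let $V'$ be the polynomial of grade $a+1$ with $V'(x_i)=V(x_i)+U(x_i)S_i$. Then $UV'^T-V'U^T$ has the same data as $UV^T-VU^T$. The two polynomials are equal only if the $S_i$ are the values of a symmetric pencil, and this leaves $a\binom{r+1}2$ parameters. Theorem \ref{mainth} shows that this construction is the only reason why the count of parameters can fail.

\section{Computation of the least grade and of the number of nodes}\label{sec.comp}

We first fix the number of nodes and look for the least grade.

\begin{corollary}\label{grade}
Let $N\ge2$ and $2\le2r\le m-1$. The least $d$ for which generic data of rank $2r$ at $N$ nodes can be interpolated in $X_d$ is
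\[
\begin{cases}
2N-2&\text{if }2(m-2r-1)>(3r+1)(N-2),\\[2pt]
d_0:=\bigl\lceil (N-1)(2m-2r-1)/m\bigr\rceil&\text{otherwise.}
\end{cases}
\]
It differs from the value $d_0$ predicted by the count of parameters if and only if
\[
\tfrac12(3r+1)(N-2)<m-2r-1\le(2r+1)(N-2).
\]
\end{corollary}

\begin{proof}
By Theorem \ref{mainth}, we need the least non-defective $d\ge d_0$. Note that $d_0=2N-2-\lfloor(N-1)(2r+1)/m\rfloor$, and that only $d=2N-3$ can be defective. If $2(m-2r-1)\le(3r+1)(N-2)$, no grade is defective. Otherwise $2m>(N-1)(2r+1)$, so $d_0\ge2N-3$. In that case the grade $2N-3$ is defective if $N\ge3$, while $d_0=2$ if $N=2$; so the least grade is $2N-2$. It exceeds $d_0$ exactly when $m\le(N-1)(2r+1)$.
\end{proof}

\begin{example}
Table \ref{tab2} shows some values given by Corollary \ref{grade}. For instance, the $9\times9$ skew-symmetric matrix polynomials of grade $3$ and rank at most $4$ depend on $80$ parameters, and three values impose $78$ conditions. Nevertheless, three generic values cannot be interpolated.
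\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|c|c|c|}
\hline
$m$&5&6&7&8&9&10&11&12&13\\ \hline
rank 2, $N=3$&3&\bf4&4&4&4&4&4&4&4\\
rank 2, $N=4$&5&5&5&\bf6&\bf6&6&6&6&6\\
rank 4, $N=3$&2&3&3&3&\bf4&\bf4&4&4&4\\
rank 4, $N=4$&3&4&4&5&5&5&5&5&\bf6\\ \hline
\end{tabular}
\caption{Least grade needed to interpolate $N$ generic $m\times m$ skew-symmetric matrices of the given rank without increasing the rank. The entries in bold exceed the count of parameters by one.}
\label{tab2}
\end{table}

Next we fix the grade and look for the number of nodes.

\begin{corollary}\label{nodes}
Let $d\ge1$, $2\le2r\le m-1$, and $N_0:=\lfloor md/(2m-2r-1)\rfloor+2$. Let $N_1:=N_0+1$ if $(m,r,d,N_0)$ is defective, and $N_1:=N_0$ otherwise.
\begin{itemize}
\item[\rm(a)] A generic $P\in X_d$ is determined, within $X_d$, by its data at $N_1$ given nodes.
\item[\rm(b)] If $2m-2r-1$ does not divide $md$, no smaller number of nodes has this property.
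\item[\rm(c)] If $d\ge2$ and $2m>(2r+1)(d+1)$, the least number of nodes with this property is $\lceil d/2\rceil+2$.
\end{itemize}
\end{corollary}

\begin{proof}
We have $\eta<0$ exactly when $N\ge N_0$, and at most one value of $N$ is defective. So (a) follows from Theorem \ref{mainth}(b). Under the assumption in (b), every $N<N_1$ is defective or has $\eta>0$, and so $\dim\Sigma(P)>0$. In (c) we have $d/2<md/(2m-2r-1)<(d+1)/2$. Hence (b) applies and $N_0=\lfloor d/2\rfloor+2$. If $d$ is odd, then $N_0=(d+3)/2$ and $4(m-2r-1)>2(2r+1)(d-1)$, so $N_0$ is defective.
\end{proof}

Thus, for odd $d\ge3$ and $2m>(2r+1)(d+2)$, a generic polynomial of grade $d$ needs as many nodes as a generic polynomial of grade $d+1$. The last example shows that Theorem \ref{mainth}(b) does not extend to $\eta=0$.

\begin{example}
Let $(m,r,d,N)=(4,1,5,5)$, which is not defective and has $\eta=0$. Take distinct nodes $x_i$ and generic data $D_i$ of rank $2$. The Pfaffian is a nondegenerate quadratic form on the $4\times4$ skew-symmetric matrices; let $\beta$ be its polar form. Let $P_0$ be the Lagrange interpolant of grade $4$, and write $\Pf(P_0)=\ell q$. The interpolants of grade $5$ are $P=P_0+\ell C$ with $C$ constant and skew-symmetric, and
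\[
\Pf(P)=\ell\,\bigl(q+\beta(P_0,C)+\ell\Pf(C)\bigr).
\]
So $P\in X_5$ if and only if $\Pf(C)=0$ and $\beta(D_i,C)=-q(x_i)$ for $i=1,\dots,5$. The linear equations define a line, whose direction $C_0$ has $\Pf(C_0)\ne0$ because the $D_i$ span a generic hyperplane. Thus we are left with a quadratic equation. A double root would give $\beta(P,C_0)=0$, that is, $C_0\in H^0(\cT)$. This is impossible, because the interpolants of generic data lie in the set $X^\circ$ of the proof of Theorem \ref{mainth}, where $h^0(\cT)=0$. Hence there are exactly two interpolants.
\end{example}

\section{Conclusions and future work}\label{sec.concl}

We have determined when generic data of rank $2r$ can be interpolated by a complex skew-symmetric matrix polynomial of grade $d$ and rank at most $2r$. We have also determined when a generic polynomial of this kind can be recovered from its data, apart from the non-defective cases with $\eta=0$. The count of parameters has no exceptions for even grade, whereas for every odd $d\ge3$ and every $r$ it has an exception in all large sizes. So the parity of the grade, which is not visible in the formulas for the generic eigenstructure and the codimension, does affect the set $X_d$ in a way that does not involve linearizations.

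The number of interpolants when $\eta=0$ remains open. Other natural problems are the interpolation of data with different ranks at different nodes, and the corresponding questions for symmetric and unstructured matrix polynomials, where there are several generic eigenstructures.

\end{document}
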